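# A Parisi formula for best subset selection with a Gaussian design

Claude

*Autonomous unpublished manuscript*

## Abstract

Variable selection by least squares is studied for an i.i.d. Gaussian design matrix and Gaussian noise. The numbers of variables, observations and selected variables grow in proportion, with fewer selected variables than observations. Obuchi, Nakanishi-Ohno, Okada and Kabashima used the replica method to estimate the free entropy of this problem, the generating function that counts sets of variables by their fit error. We prove that the free entropy converges at every positive temperature to a variational formula allowing arbitrarily many steps of replica symmetry breaking. This determines the limiting fit error of best subset selection and the lower restricted isometry constant of a Gaussian matrix. We also prove that the entropy is positive at every positive temperature, which excludes the entropy crisis predicted by the replica symmetric solution. An analogous formula holds for linear regression with any compactly supported product prior, with no convexity or Bayes optimality assumed. The key observation is that the contribution of one measurement is concave in the quantile function of the overlap.

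## 1 Introduction

A sparse signal can often be recovered from fewer linear measurements than it has components. The most direct method is to fit every set of $K$ variables by least squares and keep the best set. Given data
$$y=Ax_0+\xi\in\mathbb R^M,\qquad A\in\mathbb R^{M\times N},\tag{1}$$
this means solving
$$\hat x=\arg\min_x\ |y-Ax|^2\quad\text{subject to}\quad \|x\|_0\le K.\tag{2}$$
Problem (2), called best subset selection, is the benchmark for convex relaxations, greedy methods and Monte Carlo searches. To judge such a search one needs to know the optimal value of (2), and how many sets of variables come close to it.

Obuchi, Nakanishi-Ohno, Okada and Kabashima [1] studied these questions for Gaussian $A$, with $M$ and $K$ proportional to $N$. They treated the fit error as an energy and computed the free entropy by the replica method. They used the replica symmetric (RS) ansatz, and tested its stability with one step of replica symmetry breaking (RSB). The calculation is heuristic, and it leaves the low-temperature behaviour open wherever the RS solution is unstable. Elsewhere it often predicts an entropy crisis, in which the system freezes into its ground state at a positive temperature.

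The rigorous theory of random linear estimation gives exact answers for convex problems and for Bayes-optimal inference. Problem (2) is neither. To our knowledge, even the convergence of its optimal value in this regime had not been proved.

We solve the equilibrium problem for the Gaussian design of [1], with the following results.

- The free entropy converges at every positive temperature to a formula of Parisi type (Theorem 1). Its first two levels are the RS and 1RSB expressions of [1].
- An analogous formula holds for any compactly supported product prior (Theorem 2).
- The formula determines the optimal value of (2) and localises the estimation error. There is no entropy crisis at positive temperature (Theorem 3).
- It also determines the smallest singular value among all $K$-column submatrices of $A$ (Corollary 4).

Section 2 gives the setting, the idea of the proof and the related work. Section 3 states the results, and Section 4 concludes. The proofs are in the appendices.

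## 2 Problem and formulation

### 2.1 Problem setting and notation

We make three assumptions.

1. The entries of $A$ are $\mathcal N(0,1/N)$ and those of $\xi$ are $\mathcal N(0,\sigma^2)$, with $\sigma\ge0$. All are independent.
2. As $N\to\infty$, $M/N\to\alpha$ and $K/N\to\rho$, where $0<\rho<\min(\alpha,1)$.
3. The signal $x_0$ is deterministic. The empirical law of its entries converges, weakly and in second moment, to a law $P$ of finite variance.

The last assumption holds almost surely for the i.i.d. signals of [1]. The signal need not be sparse.

For $S\subset\{1,\dots,N\}$, let $A_S$ be the corresponding column submatrix. The fit error and the partition function at inverse temperature $\mu>0$ are
$$\epsilon_y(S)=\frac1{2M}\min_x|y-A_Sx|^2,\qquad G_K(\mu)=\sum_{|S|=K}e^{-M\mu\epsilon_y(S)}.$$
The free entropy $g(\mu)$ is the limit of $N^{-1}\log G_K(\mu)$.

We write $Dz$ for the standard Gaussian measure and $H_2$ for the binary entropy. "With high probability" means with probability tending to one. Positive constants $c,C$ do not depend on $N$.

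### 2.2 Outline of analysis

The first step replaces the minimisation inside $\epsilon_y$ by an integral. This gives a spin system in the error vector $v=x_0-x$, with energy $|Av+\xi|^2/2$. We study it at a fixed value of $Q=|v|^2/N$.

This energy is not a Gaussian process, so Guerra's bound does not apply directly. We instead add the measurements one at a time. After a small perturbation the Gibbs measure is ultrametric. One measurement then contributes an explicit amount $V(q)$, where $q$ is the quantile function of the overlap between two samples.

The function $V$ turns out to be concave. For the upper bound, we exchange the measurements for a hierarchical Gaussian field whose covariance is given by the slope of $V$. The error then has a sign, because $V$ lies below its tangents. For the lower bound, we show that the actual cavity field has exactly this covariance. Neither step needs any convexity of the prior.

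### 2.3 Relationship to Bayesian inference

Give each coordinate the improper prior $\delta_0(dx)+dx$, and require $K$ nonzero coordinates. Gaussian integration gives the normalising constant
$$Z_K(\mu)=\sum_{|S|=K}\int_{\mathbb R^S}e^{-\frac\mu2|y-A_Sx|^2}dx=\sum_{|S|=K}\frac{(2\pi/\mu)^{K/2}\,e^{-M\mu\epsilon_y(S)}}{\det(A_S^\top A_S)^{1/2}}.\tag{3}$$
In [1], $G_K$ is interpreted as an approximation to a Bayesian marginal of this kind. The following lemma shows that the approximation is exact at exponential order.

**Lemma 1.** *Fix $\rho<\rho'<\min(\alpha,1)$. With high probability, $\|A\|\le C$ and $|y|^2\le CN$, and uniformly over $|S|\le\rho'N$,*
$$A_S^\top A_S\succeq cI,\qquad \log\det(A_S^\top A_S)=N\int_0^{|S|/N}\log(\alpha-t)\,dt+o(N).$$
*Consequently, uniformly over $K'\le\rho'N$,*
$$\log G_{K'}=\log Z_{K'}+N\,\Gamma(\mu,K'/N)+o(N),\qquad \Gamma(\mu,\rho)=\frac12\int_0^\rho\log\frac{\mu(\alpha-t)}{2\pi}\,dt.$$

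### 2.4 Related work

The ensemble of supports was introduced for data compression in [2] and extended to (1) in [1]. Bereyhi, Müller and Schulz-Baldes [3] gave replica predictions with any number of RSB steps for regularised least squares. Stojnic [4] studied the $\ell_0$ problem through his hierarchy of lifted random duals.

Exact rigorous results cover convex estimators [5], Bayes-optimal inference [6,7] and mismatched log-concave models [8]. For restricted isometry constants in the proportional regime, see the bounds in [9] and the replica estimates in [10].

Our tools come from the theory of the Parisi formula: Guerra's interpolation [11], the Aizenman–Sims–Starr scheme [12], and Panchenko's ultrametricity theorem [13,14]. Fixing the self-overlap on blocks of coordinates follows [15]. Using both a measurement cavity and a variable cavity goes back to Mézard [16]. Up to sign and a shift, $V$ is the entropy term of the Crisanti–Sommers functional [17].

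The closest rigorous work concerns non-convex spin glasses. Mourrat [18] proved a one-sided bound, and Chen and Mourrat [19] represented limiting free energies as critical values. These papers also discuss the role of convexity in the overlap path, which fails for general spins.

The author also recalls 2026 preprints by OpenAI announcing variational formulas for perceptrons with Ising or spherical weights. They were not consulted and are not used here. Any shared technique, in particular adding a Poisson number of patterns and evaluating each on a cascade, should be credited to them. The point here is that the square loss supplies the concavity, so the prior is free to be sparse, biased and non-convex.

## 3 Analytical results

### 3.1 Summary of order parameters

Fix $Q\ge0$. A *trial path* $q$ consists of an integer $k\ge0$ and numbers
$$0=\tau_0<\tau_1<\dots<\tau_{k+1}=1,\qquad 0\le q_0\le\dots\le q_k\le q_{k+1}=Q.$$
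The $q_l$ are overlaps between error vectors, and the $\tau_l$ are Parisi's breaking parameters. For $1\le l\le k+1$, define
$$D_{k+1}=\frac1\mu,\qquad D_{l-1}=D_l+\tau_l(q_l-q_{l-1}),$$
and the conjugate parameters
$$\tilde q_0=\alpha\frac{\sigma^2+q_0}{D_0^2},\qquad \tilde q_l=\tilde q_{l-1}+\alpha\frac{q_l-q_{l-1}}{D_{l-1}D_l}.\tag{4}$$
We also regard $q$ and $\tilde q$ as step functions on $[0,1)$, equal to $q_l$ and $\tilde q_l$ on $[\tau_l,\tau_{l+1})$.

### 3.2 Expression of the free entropy

The measurements contribute through
$$V(q)=-\frac{\sigma^2+q_0}{2D_0}-\sum_{l=1}^{k+1}\frac1{2\tau_l}\log\frac{D_{l-1}}{D_l},\qquad \Theta(q)=\alpha V(q)+\frac12\int_0^1q\tilde q-\frac12\tilde q_kQ.\tag{5}$$
For a variable with signal value $x_0\in\mathbb R$, start from
$$X_k(h)=\log\Big(e^{hx_0-\lambda x_0^2/2}+\sqrt{2\pi/\lambda}\;e^{-\kappa+h^2/(2\lambda)}\Big),\tag{6}$$
and set
$$X_{l-1}(h)=\frac1{\tau_l}\log\int Dz\,e^{\tau_lX_l(h+\sqrt{\tilde q_l-\tilde q_{l-1}}\,z)},\qquad \Psi_q(\lambda,\kappa)=\int P(dx_0)\int Dz\,X_0(\sqrt{\tilde q_0}\,z).\tag{7}$$
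This is finite for $\lambda>\lambda_c=\sum_{l=1}^k\tau_l(\tilde q_l-\tilde q_{l-1})$. Finally, let
$$F(\mu,Q)=\inf_q\ \inf_{\lambda>\lambda_c,\ \kappa\in\mathbb R}\Big\{\Psi_q(\lambda,\kappa)+\frac{\lambda Q}2+\kappa\rho+\Theta(q)\Big\}.\tag{8}$$
The first infimum is over trial paths with any $k$, and the value $-\infty$ is allowed.

**Theorem 1.** *Under the assumptions of Section 2.1, for every $\mu>0$,*
$$\frac1N\log G_K(\mu)\longrightarrow g(\mu)=\Gamma(\mu,\rho)+\sup_{Q\ge0}F(\mu,Q)\quad\text{in probability.}$$

**The RS and 1RSB solutions.** Mark the order parameters of [1] by a superscript $\circ$, and put $b=\int x_0^2\,dP-2m^\circ$. At a solution of the RS equations of [1], take $k=0$ and
$$Q=b+Q^\circ+\frac{\chi^\circ}{\mu},\qquad q_0=b+q^\circ,\qquad \lambda=\tilde Q^\circ+\tilde q^\circ,\qquad e^{-\kappa}=e^{-\tilde\rho^\circ}\sqrt{\frac{\mu(\alpha-\rho)}{2\pi}}.$$
Then $\Gamma$ plus the expression in braces in (8) equals their $g_{\rm RS}$. With $k=1$, $q_l=b+q_l^\circ$ and $\lambda=\tilde Q^\circ+\tilde q_1^\circ$, it equals their $g_{\rm 1RSB}$. Theorem 1 completes this hierarchy and specifies which extremum is the correct one.

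**Other priors.** Let $\pi$ be a finite nonzero measure on $\mathbb R$ with compact support. Replace (6) by
$$X_k(h)=\log\int\pi(dx)\,e^{h(x_0-x)-\lambda(x_0-x)^2/2}.$$
Define $F_\pi$ by (8), with $\kappa$ omitted and $\lambda$ ranging over $\mathbb R$.

**Theorem 2.** *Under assumptions 1 and 3, if $M/N\to\alpha>0$, then for every $\mu>0$,*
$$\frac1N\log\int\pi^{\otimes N}(dx)\,e^{-\frac\mu2|y-Ax|^2}\longrightarrow\sup_{Q\ge0}F_\pi(\mu,Q)\quad\text{in probability.}$$

This includes discrete alphabets and non-convex separable penalties on a bounded interval. Neither $\pi=P$ nor $\mu=1/\sigma^2$ is required.

### 3.3 Entropy curve and ground state

**Theorem 3.** *Under the assumptions of Section 2.1, the following hold, with $C$ independent of $\mu$.*

*(a) The smallest fit error converges in probability:*
$$\min_{|S|=K}\epsilon_y(S)\longrightarrow\epsilon_{\min}=\lim_{\mu\to\infty}\frac{-g(\mu)}{\alpha\mu}.$$

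*(b) Suppose $g$ is differentiable at $\mu$, and let $\epsilon=-g'(\mu)/\alpha$ and $s(\mu)=g(\mu)-\mu g'(\mu)$. For each $\eta>0$, with high probability,*
$$\Big|\frac1N\log\#\{S:\ |S|=K,\ |\epsilon_y(S)-\epsilon|\le\eta\}-s(\mu)\Big|\le\alpha\mu\eta+o(1).$$

*(c) For every $\mu>0$ and either one-sided derivative,*
$$g(\mu)-\mu g'(\mu)\ \ge\ g(\mu)+\alpha\mu\,\epsilon_{\min}\ \ge\ e^{-C(1+\mu)}.$$

*(d) For $\mu\ge1$, let $\mathcal Q_\mu=\{Q:F(\mu,Q)\ge\sup_{Q'}F(\mu,Q')-H_2(\rho)\}$. With high probability, $|\hat x-x_0|^2/N$ lies within $C/\sqrt\mu$ of $\mathcal Q_\mu$.*

Part (b) justifies the parametric entropy curve of [1], once the exact $g$ is used. Part (d) determines the estimation error whenever the sets $\mathcal Q_\mu$ shrink to a point. We do not prove that they always do.

Part (c) corrects the phase diagrams of [1]. In some regions, including the noisy case at large $\rho$, the RS entropy is found numerically to vanish at a finite $\mu_{\rm EC}$. The RS solution is argued there to remain exact up to that point. By (c), a branch whose entropy tends to zero cannot coincide with $g$ on any interval ending at $\mu_{\rm EC}$. The RS solution must therefore fail at a higher temperature, although the stability tests of [1] report no instability. This argument does not affect the perfect reconstruction branch, whose entropy stays positive.

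**Corollary 4.** *Under assumptions 1 and 2, compute $F$ with $P=\delta_0$ and $\sigma=0$. Then*
$$\min_{\|x\|_0\le K,\ |x|=1}|Ax|^2\longrightarrow\lim_{\mu\to\infty}\frac{-2F(\mu,1)}{\mu}\quad\text{in probability.}$$

## 4 Conclusion

We have determined the free entropy of variable selection for a Gaussian design in the proportional regime. It gives the optimal value of the $\ell_0$ problem, against which any search algorithm can be compared. The ground state is reached only in the limit of zero temperature.

Three questions remain open. The free entropy determines only the concave envelope of the entropy curve. We have not located the RSB transitions or found how many steps are needed. Finally, our results concern equilibrium and give no running-time guarantee for simulated annealing.

## Appendix A. Calculation of the free entropy

### A.1 Spherical model and tools

Fix $\mu>0$ and $Q>0$. For a finite nonzero measure $\nu$ on the sphere $|v|^2=NQ$, let
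$$Z(\nu)=\int\nu(dv)\,e^{\sum_af(r_a(v))},\qquad f(r)=-\frac\mu2r^2,\qquad r(v)=Av+\xi.$$
Angular brackets denote the average over independent samples, or replicas, from the Gibbs measure in use. Their overlaps are $R_{ij}=v^i\cdot v^j/N$. Each $r_a$ is a centred Gaussian process with covariance $\sigma^2+R$, which we call a *row*.

Adding a fresh row changes $\log Z$ by
$$\log\langle e^{f(r)}\rangle\in[\langle f(r)\rangle,\,0],\tag{9}$$
which has bounded second moment. We may therefore take $M$ to be Poisson with mean $\alpha N$, at a cost of $o(N)$ in $\mathbb E\log Z$.

We also use Gaussian comparison. If the covariance of a Gaussian term in the exponent changes uniformly by at most $\delta$, then $\mathbb E\log Z$ changes by at most $\delta$.

We quote three standard results.

**(C) Cascades** ([14, Chapters 2 and 4], [20]). Let $(w_\gamma)_{\gamma\in\mathbb N^k}$ be the Ruelle cascade with parameters $\tau_1,\dots,\tau_k$. Let $\gamma\wedge\gamma'$ be the depth of the common ancestor of two leaves. Attach i.i.d. variables to the nodes, and let $X=X_k$ be a function of those on the path to a leaf. Define $X_{l-1}=\tau_l^{-1}\log\mathbb E_le^{\tau_lX_l}$, where $\mathbb E_l$ averages the variable at depth $l$, and assume these quantities are finite.

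- Given the root variable, $\log\sum_\gamma w_\gamma e^{X(\gamma)}$ has mean $X_0$. Its variance is bounded in terms of the $\tau_l$ alone.
- Two leaves sampled with weights proportional to $w_\gamma e^{X(\gamma)}$ have $\gamma\wedge\gamma'=l$ with probability $\tau_{l+1}-\tau_l$.
- Given this event, the variables on their paths are generated with the successive densities $e^{\tau_j(X_j-X_{j-1})}$. They are shared up to depth $l$ and conditionally independent afterwards.

**(P) Perturbation** ([14, Theorem 3.2], whose proof requires only a constant self-overlap). Add to the exponent a centred Gaussian process with covariance
$$N^{2/3}\sum_{p\ge1}4^{-p}t_p^2(R/Q)^p,$$
where the $t_p$ are i.i.d. uniform on $[1,2]$. Suppose that for fixed $t$ the log partition function has variance $O(N)$, uniformly over $t\in[0,3]^{\mathbb N}$. Then for $n\ge2$, $p\ge1$ and every bounded function $\phi$ of the overlaps of $n$ replicas,
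$$\mathbb E_t\Big|\mathbb E\langle\phi R_{1,n+1}^p\rangle-\frac1n\mathbb E\langle\phi\rangle\,\mathbb E\langle R_{12}^p\rangle-\frac1n\sum_{j=2}^n\mathbb E\langle\phi R_{1j}^p\rangle\Big|\to0.\tag{10}$$

**(U) Ultrametricity and positivity** ([13], [14, Chapter 2]). Suppose that a sequence of overlap arrays converges in law, and that the expressions inside the absolute value in (10) vanish in the limit for all monomials $\phi$. Then the limit of $R_{12}$ is nonnegative. Let $q$ be its quantile function. For any trial paths $q^{(n)}\to q$ in $L^1$, the off-diagonal arrays $(q^{(n)}_{\gamma^i\wedge\gamma^j})$ sampled from the cascades have the same limit law.

We call a sequence as in (U) *regular, with path $q$*.

For a trial path $q$, let $h_\gamma$ be a vector of independent centred Gaussian fields with covariance $\tilde q_{\gamma\wedge\gamma'}$. For a finite measure $\nu$ of bounded support, put
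$$\ell(\nu,q)=\mathbb E\log\sum_\gamma w_\gamma\int\nu(dv)\,e^{h_\gamma\cdot v}.$$

**Variance bound.** Every system below consists of rows, a perturbation and possibly a cascade field, so the hypothesis of (P) holds. Indeed, the cascade and the non-root fields contribute conditional variance $O(1)$ by (C). The root field and the perturbation contribute $O(N)$ by the Gaussian Poincaré inequality. The rows contribute $O(N)$ by (9) and the Efron–Stein inequality, or its Poisson version. In particular, $N^{-1}\log Z$ concentrates. The perturbation changes $\mathbb E\log Z$ by $O(N^{2/3})$.

**Selection of the perturbation.** Let $u_N(t)$ be uniformly bounded. Along any subsequence we can choose $t_N$, and a further subsequence that is regular, such that
$$u_N(t_N)\le\mathbb E_tu_N+o(1).\tag{11}$$
To see this, list the countably many errors in (10). If $n_N\to\infty$ slowly enough, the first $n_N$ errors are below $1/n_N$ on a set of $t$ whose probability tends to one. Choose $t_N$ in that set. The reverse inequality can be arranged in the same way.

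**Cascade systems.** The *cascade system* of a trial path $q$ has states $(\gamma,z)$, where $\gamma$ has law $w$ and $z$ is a standard Gaussian vector. Distinct replicas have overlap $q_{\gamma\wedge\gamma'}$, and the self-overlap is $Q$.

For a nondecreasing $a\ge0$, we build a field with covariance $a(R)$ as follows. Take the tree field with covariance $a(q_{\gamma\wedge\gamma'})$, and add $\sqrt{a(Q)-a(q_k)}$ times a coordinate of $z$. The average over $z$ acts as level $k+1$ in (C), with $\tau_{k+1}=1$.

**Lemma 2.** *Take a regular sequence and cascade systems approximating its path. Let both carry a random vector $Y$ depending on the state, such that the arrays $(R_{ij},Y^i)$ have the same limit law. Let $\psi(Y)$ be continuous, with $\mathbb E\langle\psi^2+e^{2\psi}\rangle$ bounded.*

*(i) $\mathbb E\log\langle e^\psi\rangle$ has the same limit along both sequences.*

*(ii) Suppose $\psi\le0$, and let $\langle\cdot\rangle_\psi$ be the average tilted by $e^\psi$. If $\phi(R_{12},Y^1,Y^2)$ is continuous, with $\mathbb E\langle\phi^2\rangle$ and $\mathbb E\langle\phi^2\rangle_\psi$ bounded, then $\mathbb E\langle\phi\rangle_\psi$ also has the same limit along both.*

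*Proof.* Joint moments of Gibbs averages of bounded continuous functions are expectations of bounded continuous functions of the array. Such averages therefore have the same limiting joint law. Truncation extends this to $\langle e^\psi\rangle$ and $\langle\phi\,e^{\psi(Y^1)+\psi(Y^2)}\rangle$.

Since $\langle\psi\rangle\le\log\langle e^\psi\rangle\le\langle e^\psi\rangle$, the logarithm is bounded in $L^2$. Hence the limit of $\langle e^\psi\rangle$ is almost surely positive. Both quantities in the statement thus converge in law and are uniformly integrable. ∎

### A.2 Contribution of one measurement

**Lemma 3.** *Let $r$ be a field with covariance $\sigma^2+R$ on the cascade system of $q$.*

*(i) $\mathbb E\log\langle e^{f(r)}\rangle=V(q)$.*

*(ii) After tilting by $e^{f(r)}$, the mean of $\alpha\mu^2r^1r^2$ given $\gamma^1\wedge\gamma^2=l$ is $\tilde q_l$. The mean of $\alpha\mu^2(r^1)^2$ is $\tilde q_{k+1}$. Two independent rows remain independent under their joint tilt, given $\gamma^1\wedge\gamma^2$.*

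*(iii) For every trial path $q'$ with the same $Q$,*
$$\alpha V(q')+\frac12\int\tilde q\,q'\ \le\ \alpha V(q)+\frac12\int\tilde q\,q.\tag{12}$$

*Proof.* Put $\Delta_l=q_l-q_{l-1}$. Gaussian integration gives
$$\frac1{\tau_l}\log\int Dz\,e^{-\tau_l(r+\sqrt{\Delta_l}z)^2/(2D_l)}=-\frac{r^2}{2D_{l-1}}-\frac1{2\tau_l}\log\frac{D_{l-1}}{D_l}.$$
Iterating this and averaging over the root proves (i).

Let $r_{(l)}$ be the sum of the increments of $r$ up to depth $l$. Under the densities in (C), $r_{(l)}$ given $r_{(l-1)}$ is Gaussian, with mean $r_{(l-1)}D_l/D_{l-1}$ and variance $\Delta_lD_l/D_{l-1}$. Thus $r_{(l)}/D_l$ is a martingale ending at $\mu r$. By (4), its second moment at depth $l$ is $\tilde q_l/\alpha$. For two rows the densities factorise. This proves (ii).

For (iii), inserting a redundant level changes neither $V$ nor $\tilde q$. We may therefore give $q$ and $q'$ the same $\tau_l$. Differentiating (5) gives
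$$\alpha\,\frac{\partial V}{\partial q_l}=-\frac12(\tau_{l+1}-\tau_l)\,\tilde q_l.\tag{13}$$
It remains to show that $V$ is concave on the segment from $q$ to $q'$. Put $c_l=1/\tau_l-1/\tau_{l+1}$. Up to additive constants,
$$-2V=\frac{\sigma^2+q_0}{D_0}+\frac{\log D_0}{\tau_1}-\sum_{l=1}^kc_l\log D_l,\qquad q_0=-\frac{D_0}{\tau_1}+\sum_{l=1}^kc_lD_l.$$
The $D_l$ are affine along the segment. With $e_l=\dot D_l/D_l$, we obtain
$$-2\ddot V=\frac{2(\sigma^2+q_0)}{D_0}e_0^2+\sum_{l=1}^kc_l\Big(e_l-\frac{D_l}{D_0}e_0\Big)^2+\Big(\frac1{\tau_1}-\sum_{l=1}^kc_l\frac{D_l^2}{D_0^2}\Big)e_0^2.$$
Every term is nonnegative, because $D_l\le D_0$ and $\sum_lc_l=1/\tau_1-1$. ∎

For any nondecreasing $q:[0,1)\to[0,Q]$, define
$$D(s)=\frac1\mu+\int_0^1\big(Q-\max(s,q(u))\big)\,du,\qquad B_q(R)=\frac{\alpha\sigma^2}{D(0)^2}+\alpha\int_0^R\frac{ds}{D(s)^2}.$$
Since $D\ge1/\mu$, the function $B_q(R)$ is bounded and jointly Lipschitz in $q\in L^1$ and $R\in[-Q,Q]$. For a trial path, $B_q(q_l)=\tilde q_l$ for $0\le l\le k+1$.

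### A.3 Upper bound

**Proposition 5.** *For any sequence of measures $\nu_N$ on the spheres $|v|^2=NQ$, and any fixed trial path $q$,*
$$\mathbb E\log Z(\nu_N)\le\ell(\nu_N,q)+N\Theta(q)+o(N).$$

*Proof.* For $s\in[0,1]$, consider the system on pairs $(v,\gamma)$ with reference measure $\nu_N\otimes w$. Give it a Poisson$(s\alpha N)$ number of rows, the field $\sqrt{1-s}\,h_\gamma\cdot v$, and the perturbation. Let $N\varphi_N(s)$ be its expected log partition function.

Up to $o(N)$, the values at $s=0$ and $s=1$ are $\ell(\nu_N,q)$ and $\mathbb E\log Z(\nu_N)$. Differentiating the Poisson law and integrating by parts in the field gives
$$\varphi_N'(s)=\alpha\,\mathbb E\log\langle e^{f(r)}\rangle+\frac12\mathbb E\langle\tilde q_{\gamma^1\wedge\gamma^2}R_{12}\rangle-\frac12\tilde q_kQ,\tag{14}$$
where $r$ is a fresh row. This is uniformly bounded.

Fix $s$ and consider a regular subsequence, with path $q'$. Let trial paths $q'^{(n)}$ converge to $q'$. By Lemmas 2(i) and 3(i), the first term of (14) tends to $\lim_n\alpha V(q'^{(n)})$.

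By (C), the variable $\tilde q_{\gamma^1\wedge\gamma^2}$ has quantile function $\tilde q$. The rearrangement inequality therefore bounds the upper limit of the second term by $\frac12\int\tilde q\,q'$. Applying (12) to $q'^{(n)}$ shows that the upper limit of (14) is at most $\Theta(q)$.

By the reverse form of (11), $\limsup_N\mathbb E_t\varphi_N'(s)\le\Theta(q)$ for every $s$. Integrating in $s$ and using Fatou's lemma completes the proof. ∎

### A.4 Lower bound

**Proposition 6.** *Let $\nu$ be a finite nonzero measure on the sphere $|u|^2=dQ$ in $\mathbb R^d$. As $N=nd\to\infty$ with $d$ fixed,*
$$\liminf\frac1N\mathbb E\log Z(\nu^{\otimes n})\ \ge\ \inf_q\Big\{\frac{\ell(\nu,q)}d+\Theta(q)\Big\}.$$

*Proof.* Include the perturbation at every size. By Cesàro summation, it suffices to bound from below the increment of $\mathbb E_t\mathbb E\log Z$ from size $N$ to size $N+d$.

*Step 1: a common system.* Let $W,W',W''$ be independent standard Gaussian matrices of sizes $M\times N$, $M\times d$ and $M\times N$, where $M$ is Poisson$(\alpha N)$. Let $\langle\cdot\rangle$ be the perturbed Gibbs average with reference measure $\nu^{\otimes n}$ and residual
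$$r(v)=\frac{Wv}{\sqrt{N+d}}+\xi.$$

The system of size $N+d$ has a new block $u$. Its residual is $r+W'u/\sqrt{N+d}$, and it has a Poisson$(\alpha d)$ number of new rows $\bar r_a(v,u)$. We replace its perturbation by that of size $N$. This costs $o(1)$, since the covariances differ by $O(N^{-1/3})$.

The residual of the system of size $N$ equals, in law, $r+\sqrt{d/(N(N+d))}\,W''v$.

Expanding the squares shows that the increment is $I_N-J_N+o(1)$, where
$$I_N=\mathbb E\log\Big\langle\int\nu(du)\exp\Big(Y\cdot u-\frac{\mu|W'u|^2}{2(N+d)}+\sum_af(\bar r_a)\Big)\Big\rangle,$$
$$J_N=\mathbb E\log\Big\langle\exp\Big(Y'-\frac{\mu d\,|W''v|^2}{2N(N+d)}\Big)\Big\rangle.$$
Given the common system, $Y(v)\in\mathbb R^d$ and $Y'(v)\in\mathbb R$ are centred Gaussian fields. Their covariances are $U_{ij}I_d$ and $d\,U_{ij}R_{ij}$, where
$$U_{ij}=\frac{\mu^2\,r(v^i)\cdot r(v^j)}{N+d}.$$
We have $|U_{ij}|\le C(\|W\|^2+|\xi|^2)/N$. Every fixed exponential moment of this bound stays bounded for large $N$. In particular, $I_N$ and $J_N$ are bounded uniformly in $t$.

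Apply (11) to $I_N-J_N$. It is then enough to treat a regular subsequence of the common systems. Call its path $q$.

*Step 2: the covariance of the cavity field.* We claim that
$$\mathbb E\big\langle(U_{12}-B_q(R_{12}))^2\big\rangle\to0,\qquad \mathbb E\big\langle(U_{11}-B_q(Q))^2\big\rangle\to0.\tag{15}$$

Since $M$ is Poisson, an expected sum over the rows equals $\alpha N$ times the expectation with one fresh row added. The same applies to pairs of distinct rows. Let $\langle\cdot\rangle'$ be the average tilted by a fresh row $r$, and $\langle\cdot\rangle''$ the average tilted by two fresh rows $r,\hat r$. Then
$$\mathbb E\langle U_{12}B_q(R_{12})\rangle=\mathbb E\langle\alpha\mu^2r^1r^2B_q(R_{12})\rangle'+o(1),$$
$$\mathbb E\langle U_{12}^2\rangle=\mathbb E\langle(\alpha\mu^2r^1r^2)(\alpha\mu^2\hat r^1\hat r^2)\rangle''+o(1).$$

Each tilt is a decreasing function of the sum of squares of the fresh rows, so it can only reduce the moments of that sum. This bounds the terms with a repeated row by $O(1/N)$. It also verifies the hypotheses of Lemma 2(ii).

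By Lemmas 2(ii) and 3(ii), and the continuity of $B$, both right-hand sides tend to $\int_0^1B_q(q(s))^2ds$. So does $\mathbb E\langle B_q(R_{12})^2\rangle$. Expanding the square proves the first part of (15). The same computation with one replica gives $\mathbb E\langle U_{11}\rangle\to B_q(Q)$ and $\mathbb E\langle U_{11}^2\rangle\to B_q(Q)^2$, which proves the second part.

*Step 3: evaluation.* The following limits hold in probability:

- $W'^\top W'/(N+d)\to\alpha I_d$;
- $|W''v|^2/N^2\to\alpha Q$ for a Gibbs sample $v$, which is independent of $W''$ given $M$;
- the coefficients of $u$ in each new row tend to zero.

Include these quantities among the coordinates of the vector in Lemma 2. The quadratic terms in $I_N$ and $J_N$ then tend to the same constant $\mu\alpha dQ/2$, and cancel.

By (15), the fields $Y$, $Y'$ and $\bar r_a$ have limiting covariances $B_q(R)I_d$, $d\,RB_q(R)$ and $\sigma^2+R$. Apply Lemma 2(i) conditionally on the number of new rows, and then average over that number using (9). It follows that the limit of $I_N-J_N$ may be computed on cascade systems approximating $q$, each carrying its own function $B$.

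For a trial path, again written $q$, independent fields contribute additively by (C). Omitting the cancelled constant, the two terms are
$$I=\ell(\nu,q)+\frac{dQ}2(\tilde q_{k+1}-\tilde q_k)+\alpha d\,V(q),$$
$$J=\frac d2\sum_{l=1}^{k+1}\tau_l(q_l\tilde q_l-q_{l-1}\tilde q_{l-1})=\frac d2\Big(Q\tilde q_{k+1}-\int q\tilde q\Big).$$
Hence $I-J=\ell(\nu,q)+d\,\Theta(q)$. The limiting increment is a limit of such values, so it is at least their infimum. ∎

Propositions 5 and 6 also hold for $Q=0$. In that case $v=0$, and the rows contribute $-\alpha\mu\sigma^2/2=\Theta$ per coordinate.

### A.5 Removal of the spherical constraint

Define the *window* $\mathcal W(Q,\varepsilon)$ as the set of $x$ with
$$\Big|\frac{|x_0-x|}{\sqrt N}-\sqrt Q\Big|<\varepsilon,\qquad \Big|\frac{\|x\|_0}N-\rho\Big|<\varepsilon.$$
Let $Z(Q,\varepsilon)$ be the integral of $e^{-\mu|y-Ax|^2/2}$ over the window against $(\delta_0+dx)^{\otimes N}$.

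For Theorem 2, use $\pi^{\otimes N}$ and $F_\pi$ instead, and omit the second condition and $\kappa$. The following proof covers both cases.

**Proposition 7.** *Let $Q\ge0$.*

*(a) If $F'>F(\mu,Q)$, then for some $\varepsilon>0$, $\log Z(Q,\varepsilon)\le NF'$ with high probability.*

*(b) If $F'<F(\mu,Q)$, then for every $\varepsilon>0$, $\log Z(Q,\varepsilon)\ge NF'$ with high probability.*

*Proof.* We first record some properties of $\Psi_q$. In (6), $X_k(h)-h^2/(2\lambda)$ is bounded in $(h,x_0)$. Put $\lambda_k=\lambda$ and $\lambda_{l-1}=\lambda_l-\tau_l(\tilde q_l-\tilde q_{l-1})$. The recursion (7) maps $h^2/(2\lambda_l)$ to
$$\frac{h^2}{2\lambda_{l-1}}+\frac1{2\tau_l}\log\frac{\lambda_l}{\lambda_{l-1}}.$$
Hence $\Psi_q$ is finite for $\lambda>\lambda_c$, and is differentiable there by dominated convergence. Keeping only the second term in (6) gives
$$\Psi_q\ge-\kappa+\frac12\log\frac{2\pi}{\lambda-\lambda_c},$$
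so $\Psi_q$ diverges at the boundary of its domain. For compactly supported $\pi$, $X_0$ grows at most quadratically in $x_0$, and $\Psi_q$ is finite and differentiable everywhere.

We also use the following observation. Moving each error vector of norm $O(\sqrt N)$ by at most $\delta\sqrt N$ changes $\log Z$ by at most $C\delta N$, with high probability. By Gaussian comparison, it changes $\ell$ by at most $C\delta N$, uniformly in $q$.

*(a)* Choose $(q,\lambda,\kappa)$ whose value in (8) is below $F'$. Let $\omega_N$ be the measure induced on $v=x_0-x$ by the prior restricted to the window. If $\omega_N=0$ there is nothing to prove. Otherwise, project it radially onto the sphere and apply Proposition 5. With concentration, this gives
$$\log Z(Q,\varepsilon)\le\ell(\omega_N,q)+N\Theta(q)+C\varepsilon N.$$
On the window, the factor $\exp\big(\lambda(NQ-|v|^2)/2+\kappa(N\rho-\|x\|_0)\big)$ is at least $e^{-C\varepsilon N}$. Insert it and drop the restriction to the window. The coordinates then factorise, and (C) gives
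$$\frac{\ell(\omega_N,q)}N\le\Psi_q+\frac{\lambda Q}2+\kappa\rho+C\varepsilon+o(1).$$
Taking $\varepsilon$ small proves (a).

*(b)* Here $F=F(\mu,Q)$ is finite. Fix a small $\delta<\varepsilon/4$. Choose vectors $x^{(d)}\in\mathbb R^d$ whose empirical laws converge to $P$ as in assumption 3. Let $\omega_d$ be the measure on error vectors for the window $\mathcal W(Q,\delta)$, in dimension $d$ and with signal $x^{(d)}$. We claim that for each trial path,
$$\liminf_{d\to\infty}\frac{\ell(\omega_d,q)}d\ \ge\ F-\Theta(q).\tag{16}$$

Write $\theta=(\lambda,\kappa)$, $T=(|v|^2/(2d),\ \|x\|_0/d)$ and $T_0=(Q/2,\rho)$. By (C) and the law of large numbers, integrating against the unrestricted prior gives
$$\frac1d\log\sum_\gamma w_\gamma\int e^{h_\gamma\cdot v-d\,\theta\cdot T}\longrightarrow\Psi_q(\theta)\quad\text{in probability.}\tag{17}$$

The function $\Psi_q(\theta)+\theta\cdot T_0$ is bounded below by $F-\Theta(q)$ and diverges at the boundary of its domain. After adding $\eta\sqrt{1+|\theta|^2}$, it therefore has an interior minimiser $\theta_*$. At that point,
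$$T_*:=-\nabla\Psi_q(\theta_*)=T_0+\frac{\eta\,\theta_*}{\sqrt{1+|\theta_*|^2}}.$$
For small $\eta$, the value $T_*$ lies inside the window. By (17), differentiability and Chernoff's bound, $T$ concentrates at $T_*$ under the weights in (17) with $\theta=\theta_*$.

Undoing the tilt, the exponential rate of the sum restricted to the window is at least
$$\Psi_q(\theta_*)+\theta_*\cdot T_*\ \ge\ \Psi_q(\theta_*)+\theta_*\cdot T_0\ \ge\ F-\Theta(q).$$
The logarithm of the restricted sum has variance $O(d)$, as in Section A.1. So the bound holds in expectation, which is (16).

Next we make (16) uniform in $q$. Let $\nu_d$ be the radial projection of $\omega_d$. By Gaussian interpolation and (C), $\ell(\nu_d,q)/d-\tilde q_kQ/2$ is $(Q/2)$-Lipschitz in $\tilde q\in L^1$. By (13) and the Lipschitz property of $B$, the function $\ell(\nu_d,q)/d+\Theta(q)$ is therefore Lipschitz in $q\in L^1$, uniformly in $d$. The trial paths are totally bounded in $L^1$. Applying (16) on a finite net gives, for large $d$,
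$$\inf_q\Big\{\frac{\ell(\nu_d,q)}d+\Theta(q)\Big\}\ge F-C\delta.$$

Fix such a $d$. We may take it so large that, for all large $N$, a permutation of $x_0$ lies within $\delta\sqrt N$ of $n=\lfloor N/d\rfloor$ copies of $x^{(d)}$ padded with zeros. Restrict each block of $x$ to the $d$-dimensional window, and the leftover coordinates to a fixed bounded set of positive measure.

These configurations lie in $\mathcal W(Q,\varepsilon)$. Their error vectors are within $(2\delta+o(1))\sqrt N$ of the blockwise projections. Hence, with high probability,
$$\log Z(Q,\varepsilon)\ge\log Z(\nu_d^{\otimes n})-C\delta N,$$
with $C$ independent of $d$ and $\delta$. Proposition 6 and concentration prove (b) when $\delta$ is small. ∎

## Appendix B. Proofs of the main statements

### B.1 Lemma 1

The bounds $\|A\|\le C$ and $|y|^2\le CN$ are standard. Suppose $A_S$ has a singular value below $\eta$. Then some point $u$ of an $(\eta/C)$-net of the unit sphere in $\mathbb R^S$ satisfies $|Au|\le2\eta$. For a fixed $u$, this has probability at most $(C'\eta)^M$. The union bound over supports and net points is
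$$2^N(3C/\eta)^{\rho'N}(C'\eta)^M.$$
This tends to zero for small $\eta$, because $\rho'<\alpha$.

By Gram–Schmidt, $\det(A_S^\top A_S)$ is a product of independent variables $\chi^2_{M-j}/N$, for $0\le j<|S|$. For $1\le|t|\le n/4$ we have $\log\mathbb E(\chi_n^2/n)^t=O(t^2/n)$. Take $t=\pm\sqrt N$. The log determinant then differs from $\sum_j\log((M-j)/N)$ by more than $N^{3/4}$ with probability at most $2e^{CN-N^{5/4}}$. A union bound over $S$ proves the determinant estimate, and the last assertion follows from (3). ∎

We record two consequences, valid on the event of Lemma 1 for $\rho N/2\le|S|\le\rho'N$. Let $\hat x_S$ be the least squares solution on $S$, so that $|\hat x_S|^2\le CN$.

**(L) Localisation.** The Gaussian weight on $\mathbb R^S$ in (3) has mean $\hat x_S$, and its covariance has trace at most $CN/\mu$. Hence at least half of its mass lies in $|x-\hat x_S|^2\le2CN/\mu$.

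**(D) Deletion.** Remove from $S$ the $j$ indices with the smallest coefficients in absolute value. The residual is orthogonal to the columns of $A_S$, so $M\epsilon_y$ increases by at most $\|A\|^2j|\hat x_S|^2/(2|S|)\le Cj$.

### B.2 Theorems 1 and 2

By (L), at least half of $Z_K$ comes from $|v|^2\le NQ_{\max}$, for a constant $Q_{\max}$. Cover $[0,Q_{\max}]$ by finitely many windows from Proposition 7(a). This gives $N^{-1}\log Z_K\le\sup_QF+o(1)$, and Lemma 1 gives the upper bound in Theorem 1.

For the lower bound, fix $Q$ and a small $\varepsilon$. We have
$$Z(Q,\varepsilon)\le\sum_{|K'-K|\le2\varepsilon N}Z_{K'}.$$
Map each support of size $K'$ to one of size $K$, by adding indices or by deleting them as in (D). With $j=|K'-K|$, each image has at most $\binom Nj$ preimages, so
$$G_{K'}\le\binom Nj\,e^{C\mu j}\,G_K.$$
Combine this with Lemma 1 and Proposition 7(b), and let $\varepsilon\to0$. Taking the supremum over $Q$ proves Theorem 1.

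For Theorem 2, $|v|^2/N$ is bounded and there is no constraint on $\|x\|_0$. Proposition 7 and a finite cover give the result directly. ∎

### B.3 Theorem 3

*(a)* Let $\hat\epsilon=\min_S\epsilon_y(S)$. Then
$$e^{-M\mu\hat\epsilon}\le G_K\le\binom NKe^{-M\mu\hat\epsilon}.\tag{18}$$
So for every $\mu$, $\hat\epsilon$ lies asymptotically between $-g(\mu)/(\alpha\mu)$ and $(H_2(\rho)-g(\mu))/(\alpha\mu)$. These intervals intersect pairwise, and their lengths tend to zero as $\mu\to\infty$.

*(b)* Apply Theorem 1 at $\mu\pm\delta$, with $\delta$ small. By Chernoff's bound, the supports with $|\epsilon_y-\epsilon|\le\eta$ carry a fraction $1-o(1)$ of $G_K(\mu)$. Each has weight between $e^{-M\mu(\epsilon+\eta)}$ and $e^{-M\mu(\epsilon-\eta)}$, which gives the count.

*(c)* Delete $j=\lfloor\delta N\rfloor$ indices from an optimal support as in (D). Then add any $j$ of the $N-K$ indices outside that support. This produces $\binom{N-K}j$ distinct supports with $M\epsilon_y\le M\hat\epsilon+Cj$. Therefore
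$$g(\mu)+\alpha\mu\,\epsilon_{\min}\ge\delta\log\frac{1-\rho}\delta-C\mu\delta.$$
For $\delta=\min(\rho,1-\rho)\,e^{-C\mu-1}$, the right-hand side is at least $\delta$. This is the second inequality. The first holds because $g$ is convex with asymptotic slope $-\alpha\epsilon_{\min}$.

*(d)* By (18) and Lemma 1, an optimal support contributes at least $\exp\big(N(\sup F-H_2(\rho)-o(1))\big)$ to $Z_K$. By (L), half of this contribution has $|v|^2/N$ bounded and within $C/\sqrt\mu$ of $|\hat x-x_0|^2/N$.

Consider the compact set of $Q\le Q_{\max}$ at distance at least $1/\sqrt\mu$ from $\mathcal Q_\mu$. By Proposition 7(a) and a finite cover, its contribution has rate strictly below $\sup F-H_2(\rho)$. It therefore cannot contain all of that half, and the claim follows. ∎

### B.4 Corollary 4

Call the minimum $r_N$. The window $\mathcal W(1,\varepsilon)$ has prior measure at most $e^{CN}$. After dropping its smallest coordinates and rescaling, each of its points is seen to lie within $C\sqrt{\varepsilon N}$ of a $K$-sparse vector of norm $\sqrt N$. Proposition 7(b), with $\varepsilon$ small, gives with high probability
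$$F(\mu,1)\le-\mu r_N/2+C.$$

Conversely, scale a minimiser to norm $\sqrt N$. Consider the points of the window that lie on its support and within distance $\sqrt N/\mu$ of it. For $\mu\ge2$, any fixed $\varepsilon>0$ and large $N$, they have measure at least $(c/\mu)^K$. Proposition 7(a) gives with high probability
$$F(\mu,1)\ge-\mu r_N/2-C\log\mu.$$
Hence $|r_N+2F(\mu,1)/\mu|\le C(\log\mu)/\mu$ with high probability, where $C$ does not depend on $\mu$. Letting $\mu\to\infty$ proves the corollary. ∎
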